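# Decision-Focused Learning for Inverse Games: An Elementary Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the equilibrium of a game is fitted to observed play, how well does it predict play in new contexts? For games described by affine variational inequalities, the main theorem of Al-Tawaha, Kaushik, Sel, Jia, and Jin bounds the excess of the true risk over the empirical risk $\hat R$ by $\mathcal O(\sqrt{\hat R/n}\,\log n+\log^2(n)/n)$. We prove this theorem in about a page, using a stability estimate for the equilibrium and one union bound. The proof also improves the rate to $\mathcal O(\sqrt{\hat R\log(n)/n}+\log(n)/n)$ and extends to generic variational inequalities. A supplementary argument gives the original rate with constants independent of the number of learning parameters.

**Keywords:** inverse games, variational inequalities, decision-focused learning, generalization bounds.

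## 1. INTRODUCTION

The Nash equilibria of a game with concave utilities are the solutions of a variational inequality (VI). In an inverse game, the utilities are unknown and only equilibrium actions are observed. Decision-focused learning treats the solution of a parametric VI as a predictor and trains it on the prediction error. The statistical question is whether a small training error guarantees a small error on new data.

For smooth losses, Srebro et al. (2010) bound the generalization error by $\mathcal O(\sqrt{\hat R/n}\log^{1.5}n+\log^3(n)/n)$ whenever the class has Rademacher complexity $\mathcal O(n^{-1/2})$. Theorem 1 of Al-Tawaha et al. (2022), which we call the source paper, lowers the exponents to $1$ and $2$ for affine VIs. Its argument passes through multiparametric quadratic programming, a count of critical regions, covering numbers of linear classes, Dudley's integral, and Bousquet's local Rademacher theorem. The count of regions also appears in Jin et al. (2023).

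We discretize the parameter instead. Closest to this approach are Fung and Berkels (2024), for implicit networks, and Wang and Chen (2026), for fair decision-focused learning. Both start from a Lipschitz fixed-point or decision map and apply Dudley's chaining. Measuring risk on the square-root scale, as Zhou et al. (2023) do for Gaussian features, lets us reach the fast rate with a single net. The ingredients are classical, and our contribution is to show that they suffice:

- We prove Theorem 1 of the source paper, with a better rate. The entire proof is Appendix A together with Appendix B.1. It uses no symmetrization, chaining, localization, or piecewise description of the solution.
- We obtain the same rate for generic VIs, which gives Theorem 2 of the source paper.
- We show separately that the original rate holds with constants independent of the parameter dimension.
- We record a correction to the convergence theorem of the source paper, with a short proof.

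**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\mathcal P_Y$ is the projection onto $Y$. For a matrix $C$, the submatrix with rows in $I$ is $C_I$. Functions of the data are understood to be measurable.

## 2. PROBLEM FORMULATION

Let $u\in\mathcal U\subset\mathbb R^q$ be the context and $\omega\in\Omega\subset\mathbb R^s$ the learning parameter. The joint strategy set is $Y_{u,\omega}\subset\mathbb R^p$ and the equilibrium map is $F_{u,\omega}$. The solution function $m(u,\omega)$ is the point $y\in Y_{u,\omega}$ satisfying

$$\langle F_{u,\omega}(y),z-y\rangle\ge0\quad\text{for all }z\in Y_{u,\omega}.\tag{1}$$

**Assumption 1.** *The sets $\mathcal U$ and $\Omega$ are compact and convex, with $\|\omega\|\le\bar\Omega$ on $\Omega$. Each $Y_{u,\omega}$ is nonempty, closed, and convex. Each $F_{u,\omega}$ is continuous, and for some $\mu>0$,*

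$$\langle F_{u,\omega}(z)-F_{u,\omega}(y),z-y\rangle\ge\mu\|z-y\|^2\quad\text{for all }y,z\in Y_{u,\omega}.$$

Under this assumption, (1) has exactly one solution (Facchinei and Pang, 2003).

**Assumption 2** (affine VI)**.** *We have*

$$F_{u,\omega}(y)=A(u,\omega)y+b(u,\omega),\qquad Y_{u,\omega}=\{y:Cy\le d(u,\omega)\},$$

*where $C\in\mathbb R^{r\times p}$ and each $Y_{u,\omega}$ is bounded. The coefficients $A,b,d$ are bounded and are Lipschitz in $\omega$, uniformly in $u$.*

An equality counts as two inequalities, so this includes the linear constraints in Assumption 1(c) of the source paper. That paper leaves the dependence of $F$ on $\omega$ implicit and treats the problem as a multiparametric quadratic program, whose data are affine in the parameters. Assumption 2 covers this case, and indeed any polynomial dependence on $(u,\omega)$. Some restriction is necessary: with $Y=[0,1]$ and $F=y-b(u,\omega)$, an arbitrary $[0,1]$-valued function $b$ would be a solution function.

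The data $(u_1,y_1),\dots,(u_n,y_n)$ are i.i.d. For each observation $y$, the loss $\ell(\cdot,y):\mathbb R^p\to[0,\infty)$ has an $L_\ell$-Lipschitz gradient and is at most $\ell_{\max}$ on all predictions. The true and empirical risks are

$$R(\omega)=\mathbb E\,\ell(m(u,\omega),y),\qquad\hat R(\omega)=\frac1n\sum_{i=1}^n\ell(m(u_i,\omega),y_i).$$

## 3. STABILITY OF THE SOLUTION FUNCTION OF VI

How far does the equilibrium move when the parameter changes? We first show that it stays nearly feasible. This is the error bound of Hoffman (1952), whose short proof we include.

**Lemma 1.** *Under Assumptions 1 and 2, there are constants $D,h$ such that, for all $u,\omega,\omega'$,*

$$\|m(u,\omega)\|\le D,\qquad\operatorname{dist}\big(m(u,\omega'),Y_{u,\omega}\big)\le h\|\omega-\omega'\|.$$

Strong monotonicity then gives a Hölder estimate of the kind studied by Yen (1995a).

**Lemma 2.** *Under Assumptions 1 and 2, there is a constant $H$ such that, for all $u,\omega,\omega'$,*

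$$\|m(u,\omega)-m(u,\omega')\|\le H\|\omega-\omega'\|^{1/2}.$$

The exponent $1/2$ is not optimal, but it affects only a constant in the logarithm of the size of a net. Accepting it spares us from following the solution as its active constraints change.

## 4. BOUNDS ON GENERALIZATION ERROR

All our bounds have the form

$$\sqrt{R(\omega)}\le\sqrt{\hat R(\omega)}+\varepsilon\quad\text{for all }\omega\in\Omega.\tag{2}$$

Squaring gives $R\le\hat R+2\varepsilon\sqrt{\hat R}+\varepsilon^2$.

### 4.1 Affine variational inequalities

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, inequality (2) holds with*

$$\varepsilon=\sqrt{\frac{2\ell_{\max}\big(s\log(1+2\bar\Omega n)+\log(1/\delta)\big)}{n}}+H\sqrt{\frac{2L_\ell}{n}}.\tag{3}$$

*In particular, simultaneously for all $\omega\in\Omega$,*

$$R(\omega)\le\hat R(\omega)+\mathcal O\left(\sqrt{\frac{\hat R(\omega)\log n}{n}}+\frac{\log n}{n}\right).$$

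As in the source paper, $\mathcal O$ hides $\delta$ and the constants of the problem, so this implies its Theorem 1. The proof has two steps. At a fixed parameter, $\sqrt R-\sqrt{\hat R}$ has a Gaussian upper tail, by the lower-tail inequality for nonnegative variables (see Maurer, 2003). Both square roots are $L_2$ norms, so the triangle inequality carries the bound from a net to all of $\Omega$.

### 4.2 Generic variational inequalities

For nonlinear constraints, we use the smooth convex setting of Luo et al. (1996), on which the source paper relies.

**Assumption 3** (generic VI)**.** *The set $Y_{u,\omega}$ is defined by finitely many constraints $\theta_i(y,u,\omega)\le0$, convex in $y$, and $\theta_i(y,u,\omega)=0$, affine in $y$. The maps $F$ and $\theta_i$ are continuously differentiable in $(y,u,\omega)$. Every solution has norm at most $D$ and satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ).*

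**Theorem 2.** *Theorem 1 remains true, for some constant $H$, with Assumption 3 in place of Assumption 2.*

Only Lemma 1 needs a new proof. The factors $\log^{1.5}n$ and $\log^3n$ in Theorem 2 of the source paper become $\sqrt{\log n}$ and $\log n$. Its constant rank and coherent orientation conditions are not needed.

### 4.3 Dimension-free constants

The explicit constant in Appendix B.2 of the source paper does not involve $s$, whereas (3) does. That constant cannot be correct without a normalization of the coefficients, as the following example shows.

Let $\mathcal U=\Omega$ be the unit ball of $\mathbb R^{2n}$, and take $Y=[0,1]$ and $F=y-\sqrt{2n}\langle\omega,u\rangle$. Use squared loss, observed action $0$, and $u$ uniform on the coordinate vectors. The parameter equal to $(2n)^{-1/2}$ on unsampled coordinates and $0$ elsewhere has $\hat R=0$ and $R\ge1/2$.

With a normalization, the dimension can be removed. Collect the $k=p^2+p+r$ entries of $A,b,d$ in a vector $\xi(u,\omega)$, and suppose that

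$$\xi_j(u,\omega)=\xi_j^0(u)+\langle x_j(u),\omega\rangle,\qquad\|x_j(u)\|\le X.\tag{4}$$

We need a Lipschitz version of Lemma 2, of the kind proved by Yen (1995b).

**Lemma 3.** *Under Assumptions 1 and 2 and condition (4),*

$$\|m(u,\omega)-m(u,\omega')\|\le S\|\xi(u,\omega)-\xi(u,\omega')\|_\infty,$$

*where $S$ depends only on $C$, $\mu$, $D$, and $\sup\|A\|$.*

**Theorem 3.** *Under the same hypotheses, with probability at least $1-\delta$, inequality (2) holds with*

$$\varepsilon=\frac{c}{\sqrt n}\Big(SX\bar\Omega\sqrt{L_\ell}\,\log(4kn)+\sqrt{\ell_{\max}\log(4kn/\delta)}\Big),$$

*where $c$ is an absolute constant.*

This is the rate of the source paper, with no dependence on $s$. The proof combines three known ideas: relative symmetrization (Anthony and Shawe-Taylor, 1993), perceptron covers (Zhang, 2002), and chaining with square-summable diameters, as for ellipsoids in Talagrand (2005). We write each step out.

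## 5. CONVERGENCE ANALYSIS

Theorem 3 of the source paper asserts that projected implicit-gradient descent drives $\min_i\|\nabla\Phi(\omega_i)\|$ to zero, where $\Phi$ is the training objective. Because of the projection, this is false as printed. For $\Omega=[0,1]$, $Y=[-1,2]$, $F=y-\omega$, and loss $(y+1)^2/2$, we have $\Phi'\ge1$ throughout $\Omega$. We therefore prove a corrected statement, with its own constants.

Write $y^*(\omega)$ for the equilibrium and $\Phi(\omega)=f(y^*(\omega),\omega)$. Let $z(y,\omega)$ be the projection step of the inner loop, whose fixed point is $y^*(\omega)$. With $z_y,z_\omega$ its Jacobians, set

$$G(y,\omega)=\nabla_\omega f+z_\omega^\top(I-z_y^\top)^{-1}\nabla_yf.$$

The algorithm applies $z(\cdot,\omega_i)$ for $T$ steps to obtain $\hat y_i$, and then sets $\omega_{i+1}=\mathcal P_\Omega(\omega_i-\beta G(\hat y_i,\omega_i))$.

**Proposition 1.** *Let a bounded convex set $V$ contain the equilibria and the inner iterates. On $V\times\Omega$, suppose that $f$ and $z$ have Lipschitz derivatives and $\|z_y\|\le\kappa<1$. There are constants $L_\Phi,c_0$ such that, for $0<\beta\le1/(2L_\Phi)$,*

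$$\min_{1\le i\le K}\left\|\frac{\omega_i-\omega_{i+1}}{\beta}\right\|^2\le\frac{2\big(\Phi(\omega_1)-\Phi(\omega_{K+1})\big)}{\beta K}+c_0\kappa^{2T}.$$

The left side is the usual stationarity measure for a constrained problem. The proof is the standard one for inexact descent; compare Ghadimi and Wang (2018).

## 6. CONCLUSION

The generalization bound for equilibrium predictors needs very little of their structure. Specifically:

- Hölder stability and one union bound prove the bound for affine VIs, with smaller logarithmic factors.
- The same argument covers smooth convex constraints under MFCQ.
- For normalized affine coefficients, the original rate holds independently of the number of parameters.

## Appendix A. PROOFS OF SECTION 3

### A.1 Proof of Lemma 1

*Proof.* Suppose that $y_i\in Y_{u_i,\omega_i}$ and $\|y_i\|\to\infty$. Since $d$ is bounded, a limit point $v$ of $y_i/\|y_i\|$ satisfies $Cv\le0$. Every $Y_{u,\omega}$ then contains a ray, a contradiction. This gives $D$.

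Let $\sigma>0$ be such that $\|C_I^\top\lambda\|\ge\sigma\|\lambda\|$ for all $\lambda$ and each of the finitely many sets $I$ of linearly independent rows. Put $y'=m(u,\omega')$ and $z=\mathcal P_{Y_{u,\omega}}(y')$. By Farkas' lemma, the normal vector $y'-z$ is a nonnegative combination of the rows active at $z$. A representation $y'-z=C_I^\top\lambda$ with the fewest terms uses independent rows, since a linear dependence could be subtracted until a coefficient vanished. Now $C_Iz=d_I(u,\omega)$ and $C_Iy'\le d_I(u,\omega')$, so

$$\|y'-z\|^2=\langle\lambda,C_Iy'-C_Iz\rangle\le\langle\lambda,d_I(u,\omega')-d_I(u,\omega)\rangle\le\frac{\|y'-z\|}{\sigma}L_d\|\omega-\omega'\|,$$

where $L_d$ is the Lipschitz constant of $d$. Take $h=L_d/\sigma$. □

### A.2 Proof of Lemma 2

*Proof.* Put $y=m(u,\omega)$, $y'=m(u,\omega')$, and $\rho=\|\omega-\omega'\|$. Project each solution onto the other feasible set:

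$$z=\mathcal P_{Y_{u,\omega}}(y'),\qquad z'=\mathcal P_{Y_{u,\omega'}}(y).$$

By Lemma 1, $\|z-y'\|$ and $\|z'-y\|$ are at most $h\rho$. They are also at most $\|y-y'\|\le2D$, so all four points lie in the ball $B$ of radius $3D$ about the origin.

On $\Omega\times B\times B$, the function $\Psi(\omega,v,w)=\langle F_{u,\omega}(v),v-w\rangle$ is a product of bounded Lipschitz factors. It therefore has a Lipschitz constant $L_\Psi$ independent of $u$. Strong monotonicity and (1) give $\mu\|z-y\|^2\le\Psi(\omega,z,y)$, and (1) also gives $\Psi(\omega',y',z')\le0$. Hence

$$\mu\|z-y\|^2\le\Psi(\omega,z,y)-\Psi(\omega',y',z')\le L_\Psi(1+2h)\rho.$$

Since $\|y-y'\|\le\|y-z\|+h\rho$ and $\rho\le2\bar\Omega$, we may take $H=\sqrt{L_\Psi(1+2h)/\mu}+h\sqrt{2\bar\Omega}$. □

## Appendix B. PROOFS OF SECTION 4

### B.1 Proof of Theorem 1

*Proof.* Fix $\omega$ with $R=R(\omega)>0$, and let $t>0$. For $\lambda>0$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ gives

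$$\mathbb Ee^{-\lambda\ell}\le\exp\big(-\lambda R+\lambda^2\ell_{\max}R/2\big).$$

Markov's inequality for $e^{-\lambda n\hat R}$, with $\lambda=t/(\ell_{\max}\sqrt R)$, yields

$$\Pr\big(\sqrt R-\sqrt{\hat R}>t\big)\le\Pr\big(R-\hat R>t\sqrt R\big)\le e^{-nt^2/(2\ell_{\max})}.$$

The resulting bound is trivial when $R=0$.

Let $\mathcal N$ be a maximal $1/n$-separated subset of $\Omega$. Every parameter is within $1/n$ of $\mathcal N$, and comparing the volumes of disjoint balls gives $|\mathcal N|\le(1+2\bar\Omega n)^s$. Take $t$ to be the first term of (3). By the union bound, $\sqrt R\le\sqrt{\hat R}+t$ on all of $\mathcal N$ with probability at least $1-\delta$.

It remains to pass from $\mathcal N$ to $\Omega$. As in Srebro et al. (2010), a gradient step on $\ell=\ell(\cdot,y)$ gives

$$0\le\ell\big(v-\nabla\ell(v)/L_\ell\big)\le\ell(v)-\|\nabla\ell(v)\|^2/(2L_\ell).$$

Thus $\|\nabla\sqrt{\ell+a}\|\le\sqrt{L_\ell/2}$ for every $a>0$. Letting $a\to0$ shows that

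$$\sqrt{\ell(\cdot,y)}\ \text{ is }\sqrt{L_\ell/2}\text{-Lipschitz}.\tag{B.1}$$

By Lemma 2, moving $\omega$ by at most $1/n$ changes $\sqrt{\ell(m(u,\omega),y)}$ by at most $H\sqrt{L_\ell/(2n)}$. Its true and empirical $L_2$ norms, $\sqrt R$ and $\sqrt{\hat R}$, each change by no more than this. The two changes add up to the second term of (3). □

### B.2 Proof of Theorem 2

*Proof.* Call $\lambda$ *admissible* at a feasible point $z$ if $\lambda_i\ge0$ and $\lambda_i\theta_i(z)=0$ for every inequality constraint. In its dual form, MFCQ at $z$ says that $\sum_i\lambda_i\nabla_y\theta_i(z)\ne0$ for every nonzero admissible $\lambda$.

This condition passes from the solution to every feasible $z$. Indeed, if the sum vanishes at $z$, then the convex function $\sum_i\lambda_i\theta_i$ has minimum $0$. Its terms are nonpositive at $m(u,\omega)$, so they all vanish there, as does its gradient. MFCQ at the solution forces $\lambda=0$.

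Let $B$ be the closed ball of radius $3D$. The tuples $(u,\omega,z,\lambda)$ with $z\in Y_{u,\omega}\cap B$ and $\lambda$ an admissible unit vector form a compact set. Hence there is a uniform $\sigma>0$ with $\|\sum_i\lambda_i\nabla_y\theta_i(z)\|\ge\sigma\|\lambda\|$ for all such $z$ and all admissible $\lambda$.

Put $y'=m(u,\omega')$ and $z=\mathcal P_{Y_{u,\omega}}(y')\in B$. Under MFCQ, the Karush–Kuhn–Tucker conditions for the projection give $y'-z=\sum_i\lambda_i\nabla_y\theta_i(z,u,\omega)$ with $\lambda$ admissible. By convexity, and then by feasibility of $y'$ at $\omega'$,

$$\|y'-z\|^2\le\langle\lambda,\theta(y',u,\omega)\rangle\le\langle\lambda,\theta(y',u,\omega)-\theta(y',u,\omega')\rangle\le\frac{\|y'-z\|}{\sigma}L_\theta\|\omega-\omega'\|,$$

where $L_\theta$ is a Lipschitz constant of $\theta$ on $B\times\mathcal U\times\Omega$. This is the conclusion of Lemma 1. Since $F$ is bounded and Lipschitz on the same set, Appendices A.2 and B.1 apply unchanged. □

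### B.3 Proof of Lemma 3

*Proof.* Fix $u$, and mark quantities at $\omega'$ with a prime. Suppose first that the solutions $y,y'$ have the same active set $I$. Write $y-y'=v+w$, with $v\in\ker C_I$ and $w\perp\ker C_I$. Since $C_Iw=d_I-d'_I$, passing to a basis of the rows gives $\sigma\|w\|\le\|d-d'\|$, with $\sigma$ as in Appendix A.1.

Both $v$ and $-v$ are feasible directions at both solutions. Thus $Ay+b$ and $A'y'+b'$ are orthogonal to $v$, and

$$\mu\|v\|^2\le\langle Av,v\rangle=-\langle Aw+(A-A')y'+b-b',\,v\rangle.$$

This proves the claim in this case, with

$$S=\frac{\sqrt r}{\sigma}\Big(1+\frac{\sup\|A\|}{\mu}\Big)+\frac{pD+\sqrt p}{\mu}.$$

In general, put $\varphi(t)=m(u,\omega+t(\omega'-\omega))$ and $M=S\|\xi-\xi'\|_\infty$. Partition $[0,1]$ according to the active set of $\varphi(t)$. By Lemma 2, $\varphi$ is continuous, so it is $M$-Lipschitz on the closure of each of the finitely many parts. Each $t$ has a neighborhood meeting only those closures that contain $t$. Therefore $\|\varphi(t')-\varphi(t)\|\le M|t'-t|$ for $t'$ near $t$. The largest $t$ with $\|\varphi(t)-\varphi(0)\|\le Mt$ must then be $1$. □

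### B.4 Proof of Theorem 3

*Proof.* We may assume $\log(4/\delta)\le n$, since otherwise the bound is trivial. Divide $\ell$, $\omega$, and $x_j$ by $\ell_{\max}$, $\bar\Omega$, and $X$, respectively, and put $\Lambda=SX\bar\Omega\sqrt{L_\ell/(2\ell_{\max})}$. By Lemma 3 and (B.1), the square roots of the losses at $\omega$ and $\omega'$ now differ by at most $\Lambda\max_j|\langle x_j(u),\omega-\omega'\rangle|$.

*Symmetrization.* Let $\hat R'$ be the empirical risk on a second, independent sample. For fixed $\omega$ with $R>0$,

$$\mathbb E\big(\sqrt{\hat R'}-\sqrt R\big)^2\le\operatorname{Var}(\hat R')/R\le1/n.$$

So $\sqrt{\hat R'}\ge\sqrt R-\sqrt{2/n}$ with probability at least $1/2$. Conditioning on the first sample gives, for $\tau>0$,

$$\Pr\Big(\exists\omega:\sqrt R-\sqrt{\hat R}>\tfrac{\tau+\sqrt2}{\sqrt n}\Big)\le2\Pr\Big(\exists\omega:\sqrt{\hat R'}-\sqrt{\hat R}>\tfrac{\tau}{\sqrt n}\Big).\tag{B.2}$$

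Swapping points $i$ and $n+i$ according to independent uniform signs $\zeta_i$ preserves the distribution of the two samples. Fix the $2n$ points, let $g(\omega)\in[0,1]^{2n}$ list the square roots of their losses, and put

$$W(v)=\sum_{i=1}^n\zeta_i(v_{n+i}^2-v_i^2).$$

After swapping, $n(\hat R'-\hat R)=W(g)$ and $\sqrt{n\hat R'}+\sqrt{n\hat R}\ge\|g\|$. The event on the right of (B.2) thus implies $W(g(\omega))>\tau\|g(\omega)\|$ for some $\omega$.

Hoeffding's inequality states that $\Pr(\langle\zeta,a\rangle>\sqrt{2\gamma}\|a\|)\le e^{-\gamma}$ for every fixed vector $a$. For fixed $v,v'$, it follows that

$$W(v)-W(v')\le2\sqrt\gamma\,\|v-v'\|_\infty(\|v\|+\|v'\|)\tag{B.3}$$

with probability at least $1-e^{-\gamma}$. By Cauchy–Schwarz, (B.3) always holds if $\gamma\ge n/2$.

*Partitions.* Given $\omega$, start from $w_0=0$. For $t=1,\dots,n$, choose $a_t\in\{\pm x_j(u_i)\}$ to maximize $\langle a_t,\omega-w_{t-1}\rangle$, breaking ties by a fixed rule. Round the maximum down to a multiple $\eta_t$ of $1/n$, and put $w_t=w_{t-1}+\eta_ta_t$. Then

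$$\|\omega-w_t\|^2\le\|\omega-w_{t-1}\|^2-\eta_t^2.$$

Hence $\sum_t\eta_t^2\le1$, and each pair $(a_t,\eta_t)$ has at most $Q=4kn(n+1)$ possible values.

Let $P_t(\omega)$ be the set of parameters sharing their first $t$ pairs with $\omega$. Let $\Delta_t$ be the diameter of $g(P_t(\omega))$ in $\|\cdot\|_\infty$. Then $\Delta_t$ is nonincreasing and $\Delta_t\le2\Lambda(\eta_t+1/n)$, so $\sum_{t\le n}\Delta_t^2\le16\Lambda^2$. With $J=\lfloor\log_2n\rfloor$, grouping the terms dyadically gives $\sum_{j=0}^J2^j\Delta_{2^j}^2\le32\Lambda^2$. Therefore

$$\sum_{j=0}^J2^{j/2}\Delta_{2^j}\le\Lambda\sqrt{32(J+1)}.\tag{B.4}$$

*Chaining.* Put $\gamma_j=2^{j+1}\log Q$, and let $j_0\ge0$ be the least integer with $Q^{2^{j_0}}\ge4/\delta$. We have $j_0\le J$, because $2^J\log Q\ge n$. Also, $\gamma_{j_0}\le\max\{2\log Q,4\log(4/\delta)\}$.

For each cell $P_{2^j}(\omega)$, fix a point $v^{(j)}$ of least Euclidean norm in the closure of its image under $g$. Every vector in the chain

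$$0,\ v^{(j_0)},\ \dots,\ v^{(J)},\ g(\omega)$$

has norm at most $\|g(\omega)\|$. As $\omega$ varies, there are at most $Q^{2^j}$ links ending at level $j$. Apply (B.3) to each with $\gamma=\gamma_j$. The total failure probability is at most $\sum_{j\ge j_0}Q^{-2^j}\le\delta/2$. For the last link, (B.3) always holds with $\gamma_{J+1}\ge n/2$.

Summing along the chain and using (B.4), we obtain, simultaneously for all $\omega$,

$$W(g)\le\|g\|\Big(2\sqrt{\gamma_{j_0}}+4\sum_{j=j_0}^J\Delta_{2^j}\sqrt{\gamma_{j+1}}\Big)\le\tau\|g\|,$$

where $\tau=2\sqrt{\gamma_{j_0}}+8\Lambda\sqrt{32(J+1)\log Q}$. Substituting this $\tau$ in (B.2) and undoing the scaling proves the theorem. □

## Appendix C. PROOFS OF SECTION 5

### C.1 Proof of Proposition 1

*Proof.* The matrix $(I-z_y)^{-1}$ has norm at most $1/(1-\kappa)$. It is Lipschitz by the identity $M^{-1}-N^{-1}=M^{-1}(N-M)N^{-1}$. Thus $G$ is built from bounded Lipschitz factors and has a Lipschitz constant $L_G$.

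The equation $y^*=z(y^*,\omega)$ shows that $y^*$ is Lipschitz with constant $L_*=\sup\|z_\omega\|/(1-\kappa)$. Differentiating it gives $\nabla\Phi(\omega)=G(y^*(\omega),\omega)$. Hence $\nabla\Phi$ is Lipschitz with constant $L_\Phi=L_G(1+L_*)$, and

$$\|G(\hat y_i,\omega_i)-\nabla\Phi(\omega_i)\|\le e_T:=L_G\kappa^T\operatorname{diam}V.$$

Put $v_i=(\omega_i-\omega_{i+1})/\beta$. The optimality condition for the projection gives $\langle G(\hat y_i,\omega_i),v_i\rangle\ge\|v_i\|^2$. By smoothness and $\beta L_\Phi\le1/2$,

$$\Phi(\omega_{i+1})-\Phi(\omega_i)\le-\beta\|v_i\|^2+\beta e_T\|v_i\|+\tfrac\beta4\|v_i\|^2\le-\tfrac\beta2\|v_i\|^2+\beta e_T^2.$$

Summing over $i=1,\dots,K$ proves the claim, with $c_0=2(L_G\operatorname{diam}V)^2$. □
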